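# Using the Crowd for Arbitrary Comparison Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People seldom misorder two items that are far apart. The variable error model of Davidson, Khanna, Milo and Roy captures this: a comparison of elements whose ranks differ by $\Delta$ is wrong with probability at most $1/f(\Delta)$. In that model, finding the maximum costs hardly more than it does without errors. We ask which other queries are nearly immune to the crowd's errors, and for which functions $f$.

We show that all comparison queries on $n$ elements can be answered with constant overhead, plus $O(n)$ questions, if and only if $f$ grows at least polynomially. More precisely, any algorithm that makes $T$ exact comparisons can be run on the crowd, as a black box, with about $(1+1/D)T$ questions plus a term that is typically $O(n+n\log n/\log f(n))$. Here $D$ depends only on the largest error probability. Under mild conditions on $f$, both the coefficient of $T$ and the additive term are optimal. For polynomial $f$, this gives top-k in $O(n)$ questions for every $k$, and group-by with $J\ge2$ fully correlated types in $O(n\log J)$ questions.

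**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Sorting and searching; H.2.4 [Systems]: Query processing

**Keywords:** crowd sourcing, noisy comparisons, simulation, top-k, group by, lower bounds

## 1. INTRODUCTION

Suppose you have scanned a lifetime of undated photos of a relative, and want to divide them into ten equally long chapters of an album:

```
SELECT photo, NTILE(10) OVER (ORDER BY age(photo))
FROM album
```

Your database can do this with a linear number of comparisons, but it cannot compare ages, so it sends the comparisons to the crowd. The crowd makes mistakes. The usual remedy is to repeat each question $\Theta(\log n)$ times. If all pairs are equally hard to order, this factor is unavoidable for your query [6].

Pairs are not equally hard, however. Davidson, Khanna, Milo and Roy [3] proposed the *variable error model*, in which elements $\Delta$ ranks apart are misordered with probability at most $1/f(\Delta)$. They showed that $n+o(n)$ questions then suffice to find the maximum. Their argument protects one element, or a few, through a tournament and tolerates errors everywhere else. It does not extend to your query, in which every photo must be placed correctly.

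This raises a general question. *How quickly must the errors decay for the crowd to replace an exact comparator in every algorithm, and at what price?* We answer it without examining algorithms one at a time. The key observation is that, on a shuffled input, an algorithm must spend many comparisons before it can find pairs that are hard for the crowd.

**Contributions.** Let $p<\frac12$ bound all error probabilities, and put

$$D=(1-2p)\log\frac{1-p}{p},\qquad \rho(n)=1+\max_{m\le n}\frac{\log m}{\log f(m)} .$$

- Any algorithm that makes $T$ comparisons in expectation on a shuffled input can be given correct answers, one at a time, with $O(T+n\rho(n))$ questions. If only the final result of a query is needed, the coefficient of $T$ can be brought arbitrarily close to $1+1/D$.

- Finding the top $n/2$ elements requires $\Omega(n\log n/\log f(n))$ questions. Hence a bound of $O(T+n)$ holds for all queries exactly when $f(\Delta)\ge\Delta^a$ for some $a>0$. Sorting shows that the coefficient $1+1/D$ is optimal for every unbounded $f$ with $p\le 1/f(2)$.

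- For polynomial $f$, top-k takes $O(n)$ questions for every $k$. The bounds in [3] are linear only for small $k$, and are $O(n\log n)$ for $k=n/2$. For clustering with $J\geq 2$ fully correlated types, we improve their $O(n\log J\log n)$ bound to $O(n\log J)$, which is optimal for $J\le n/2$.

**Outline of paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the simulations and Section 5 the lower bounds. Section 6 applies them to top-k and group-by queries, and Section 7 lists what remains open.

## 2. RELATED WORK

Feige, Raghavan, Peleg and Upfal [6] determined the cost of searching, sorting and selection under a constant error probability. In particular, the median costs $\Theta(n\log n)$, so no general simulation with constant overhead exists in their model. Gu and Xu [8] showed that sorting in that model costs $(1/I+1/D\pm o(1))\,n\log n$, where $I$ is one minus the binary entropy of $p$.

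We borrow the backtracking walk on a search tree from [6]. Walks that tolerate imprecise interval boundaries were used by Geissmann, Leucci, Liu and Penna [7] for persistent errors. From [8] we take the use of sampled pivots, the final repair by insertion sort, and the division of the sorting lower bound into two kinds of questions.

The variable error model was studied for max and top-k in [3] and its journal version [4]. Those papers also introduced clustering with correlated types and values. Other work on unequal error probabilities, such as [5, 11], treats particular problems and concentrates on probabilities near $\frac12$. We know of no earlier simulation of arbitrary algorithms in the variable error model.

Our bound on close comparisons uses Stanley's order polytope [12]. Its nearest relatives are the entropy estimates of Kahn and Kim [9] and the results of Yao [13] and Cardinal et al. [2] on producing a given partial order without errors. In [2], the elements of a known partial order are assigned long intervals that respect it. We need a similar statement for a random linear extension of an order that is revealed adaptively.

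## 3. PRELIMINARIES

There are $n$ elements with distinct values. The *distance* between two elements is the absolute difference of their ranks. A *value question* asks which of two elements is larger. In Section 6 the elements also have types, and a *type question* asks whether two types are equal. Logarithms have base 2.

**Error model.** Fix $p\in(0,\frac12)$ and a nondecreasing function $f\ge2$, both known to the algorithm. Answers are independent. Each question has its own unknown error probability, which stays the same when the question is repeated. For a value question at distance $\Delta$,

$$\Pr[\text{wrong answer}]\le\min\{p,\ 1/f(\Delta)\}. \tag{1}$$

This is the form in which the proofs in [3] use their model. By lowering $p$ if necessary, we assume $p\le1/f(1)$. Type questions are wrong with probability at most $p$. An algorithm must work for every crowd that obeys these bounds.

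The function $\rho$ is bounded exactly when $f(\Delta)\ge\Delta^a$ for some $a>0$. We then call $f$ *polynomial*. For every unbounded $f$, we have $\rho(n)=o(\log n)$.

**Problem definitions.** A *listing* assigns the elements to positions $1,\dots,n$. A *comparison algorithm* $A$ is a distribution over finite decision trees whose nodes compare two positions. An *execution* is a root-to-leaf path in the chosen tree. Throughout, $T$ is the expected number of comparisons that $A$ makes on a uniformly random listing when all answers are correct.

A *query* is a task whose acceptable results do not depend on the listing. Examples are top-k, quantiles, sorting, and building a heap. We say that $A$ *solves* a query if every execution with correct answers gives an acceptable result.

**Standard tools.** The following facts need only that answers are independent and wrong with probability at most $p$.

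FACT 1 [6]. *With failure probability at most $\delta<\frac12$, one can (a) insert an element into a sorted list of length $m$ with $O(\log\frac m\delta)$ questions, (b) sort $m$ elements with $O(m\log\frac m\delta)$ questions, and (c) compute the OR of $m$ bits with $O(m\log\frac1\delta)$ questions. The constants depend only on $p$.*

FACT 2. *One question can be decided with failure probability at most $\varepsilon$ using $\frac1D\log\frac1\varepsilon+O(1)$ repetitions in expectation.*

For Fact 2, repeat the question until one answer leads by $\lceil\log\frac1\varepsilon/\log\frac{1-p}p\rceil$, and apply the gambler's ruin bound and Wald's identity (see [8]).

Hidden constants may depend on $p$, $f$ and other fixed parameters, but never on $A$. We assume throughout that $n$ is sufficiently large.

## 4. SIMULATING COMPARISON ALGORITHMS

We give two simulations. The first answers each comparison correctly as it arrives.

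THEOREM 1. *Fix $c>0$. The comparisons of any algorithm $A$ on a uniformly random listing can be answered online, all correctly with probability at least $1-n^{-c}$, using $O(T+n\rho(n))$ value questions in expectation.*

The second allows some wrong answers and repairs them at the end.

THEOREM 2. *Fix $c,\eta>0$. If $A$ solves a query, then the query can be answered with probability at least $1-n^{-c}$ using, in expectation, at most*

$$\Big(1+\frac{1+c}{D}+\eta\Big)T+O(n\rho(n))$$

*value questions.*

If $f$ is bounded, then $\rho(n)=\Theta(\log n)$, and both theorems follow by sorting everything with Fact 1. For the rest of this section, $f$ is unbounded.

### 4.1 Close Comparisons Are Expensive to Find

Given an execution, let $\mathrm{gap}(x)$ be the least distance from $x$ to an element with which it is compared. Put $\mathrm{gap}(x)=n$ if there is no such element. Define

$$\beta(x)=\log\frac{n}{\mathrm{gap}(x)},\qquad B=\sum_x\beta(x).$$

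Roughly, $\beta(x)$ is the number of leading bits of the rank of $x$ that are needed to answer its comparisons.

LEMMA 4.1. *On a uniformly random listing with correct answers, $\mathbb E[B]\le T+4n$.*

PROOF. It suffices to treat a fixed decision tree. Generate the order by giving the positions independent uniform values $\xi_1,\dots,\xi_n\in[0,1]$. The points leading to a given execution form a convex polytope $P$, defined by inequalities $\xi_i<\xi_j$. The execution has probability $\mathrm{vol}(P)$. The entropy of the leaf reached is at most its expected depth, so

$$\mathbb E\log(1/\mathrm{vol}(P))\le T. \tag{2}$$

Condition on $P$, and renumber the positions so that $i<j$ in every defining inequality $\xi_i<\xi_j$. Let $a_j$ be the largest value that lost to position $j$, or $0$ if none did. Let $b_j$ be the smallest value that beat it, or $1$ if none did. Put $Y_j=\xi_j-a_j$.

Given $\xi_1,\dots,\xi_{j-1}$, let $g$ be the density of $Y_j$ on $[0,\infty)$ and $G$ its distribution function. The density is proportional to the volume of the feasible choices of $(\xi_{j+1},\dots,\xi_n)$. It is nonincreasing, because $\xi_j$ bounds later coordinates only from below. It is log-concave by the Brunn–Minkowski inequality.

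Monotonicity gives $G(y)\le g(0)y$. Log-concavity gives $g(0)g(y+t)\le g(y)g(t)$, and integrating over $t\geq0$ yields $g(0)(1-G(y))\le g(y)$. Therefore

$$\frac1y\le\frac{g(y)}{G(y)(1-G(y))}.$$

Since $G(Y_j)$ is uniform on $[0,1]$, we get $\mathbb E\log(1/Y_j)\le\mathbb E\log g(Y_j)+2\log e$. The $n$ conditional densities multiply to $1/\mathrm{vol}(P)$. Hence

$$\sum_j\mathbb E[\log(1/Y_j)\mid P]\le\log(1/\mathrm{vol}(P))+2n\log e. \tag{3}$$

Given all the other coordinates, $\xi_j$ is uniform on $(a_j,b_j)$. So $M_j=\min\{\xi_j-a_j,\ b_j-\xi_j\}$ has the same distribution as $Y_j/2$. By (2) and (3),

$$\sum_j\mathbb E\log(1/M_j)\le T+(1+2\log e)n\le T+4n.$$

Finally, condition on the whole order. Two values $\Delta$ ranks apart differ by $\Delta/(n+1)$ in expectation. Thus the element $x$ in position $j$ satisfies $\mathbb E[M_j\mid\text{order}]\le\mathrm{gap}(x)/n$. By Jensen's inequality, $\beta(x)\le\mathbb E[\log(1/M_j)\mid\text{order}]$. Summing and taking expectations proves the lemma. □

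### 4.2 Locating Elements on Demand

Lemma 4.1 allows us to spend about $\beta(x)$ questions on each element $x$. We do not know $\beta(x)$ in advance, so we run a search for each element and advance it only when necessary.

**Our Algorithm.** Fix an integer $\ell\ge5$ and put

$$\gamma=1/\ell,\qquad h=\lfloor(1-\gamma)(\log n)/\ell\rfloor,\qquad s=2^{\ell h}.$$

Then $n/s=\Theta(n^\gamma)$. Constants in terms written $O(\gamma)$ depend only on $p$ and $c$.

We first choose pivots $\pi_1<\dots<\pi_{s-1}$. Put $\pi_i=-\infty$ for $i\le0$ and $\pi_i=+\infty$ for $i\ge s$. For $0\le i<s$, *cell* $i$ consists of the elements in $[\pi_i,\pi_{i+1})$. We write $\mathrm{cell}(x)$ for the index of the cell containing $x$. The next lemma is proved in the appendix.

LEMMA 4.2. *With $o(n)$ questions and failure probability at most $n^{-c-5}$, one can find pivots such that every cell has between $n/(2s)$ and $2n/s$ elements.*

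Build a complete $2^\ell$-ary tree of height $h$ whose leaves are the cells. Each node is an interval $[a,b)$ of cell indices. Every element $x$ has its own *walk* in this tree, which starts at the root and finishes on first reaching a leaf. A walk still unfinished after $n$ steps is moved to an arbitrary leaf. Comparisons of $x$ with itself or with an infinite pivot are answered without the crowd.

> **Algorithm 1.** One step of the walk of $x$, from a node $[a,b)$ of depth $d$.
>
> 1. Ask once whether $x\ge\pi_{a-2d-1}$, and once whether $x<\pi_{b+2d+1}$.
> 2. If either answer is "no", move to the parent.
> 3. Otherwise choose a child by binary search with $\ell$ questions, and move to it.

The tolerance in Step 1 grows with the depth. This lets the walk make progress whatever the crowd says about the two pivots nearest to $x$. Set

$$q=\frac{\ell+2}{f(\lceil n/(2s)\rceil)},\qquad r=\Big\lceil\frac{(c+7)\log n}{\log(1/(2q))}\Big\rceil,\qquad u=2^{\ell r}+4h.$$

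Since $f$ is unbounded, $q=o(1)$, $r=o(\log n)$ and $u=n^{o(1)}$. Since $\log n=O(\log(n/s))$, we also have $r=O(\rho(n))$.

Suppose a walk is at depth $d$, and let $[a,b)$ be its ancestor at depth $\max\{d-r,0\}$. Its *window* is the interval $[a-2h,\ b+2h)$ of cell indices. The window has length at most $s2^{-\ell(d-r)}+4h$, and exactly $u$ at a leaf.

> **Algorithm 2.** Comparing $x$ and $y$. Walks keep their positions between calls.
>
> 1. While the two windows are at distance at most $4u$ and some walk of the two is unfinished, advance the shallower walk by one step (either one, if the depths are equal).
> 2. If the windows are more than $4u$ apart, return their order.
> 3. Otherwise report a *tie*.

**Analysis.** We imagine that all walks are drawn to completion in advance, and pay only for the steps that Algorithm 2 uses.

LEMMA 4.3. *Suppose the pivots satisfy Lemma 4.2. For each $x$ there is a random variable $Z_x\ge0$, with $\mathbb E[Z_x]\le2$, such that after any number $t$ of steps the walk has depth at least $(1-\gamma)t-Z_x$. With probability at least $1-2n^{-c-6}$, the walk finishes within $n$ steps and all its windows contain $\mathrm{cell}(x)$.*

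PROOF. Let $i=\mathrm{cell}(x)$. Call a step *clean* if all its answers about pivots other than $\pi_i$ and $\pi_{i+1}$ are correct. Those pivots are at distance at least $\lceil n/(2s)\rceil$ from $x$. So each step is clean with probability at least $1-q$, given the past. In a clean step, the answer "$x\ge\pi_j$" implies $j\le i+1$, and the answer "$x<\pi_j$" implies $j\ge i$.

Call a node $[a,b)$ of depth $d$ *good* if $a-2d\le i<b+2d$, and *bad* otherwise. Clean steps have two properties.

- *A clean step from a good node moves down.* Indeed, $a-2d-1\le i-1$ and $b+2d+1\ge i+2$, so both answers in Step 1 are "yes".
- *A clean step that moves down reaches a good node.* The answers in Step 1 imply $a-2(d+1)\le i<b+2(d+1)$. The chosen child $[a',b')$ has $a'=a$ or $a'\le i+1$, and it has $b'=b$ or $b'\ge i$. In every case it is good.

Let $\Phi$ be the number of good nodes minus the number of bad nodes on the path from the root to the current node, excluding the root. Every step changes $\Phi$ by $\pm1$. A clean step adds a good node or removes a bad one, so it increases $\Phi$.

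Let $N_t$ count the unclean steps among the first $t$. The depth after $t$ steps is at least $\Phi\ge t-2N_t$, so we take $Z_x=\max_t(2N_t-\gamma t)$. For large $n$ we have $(1+3q)2^{-\gamma}\le1$, which makes $2^{2N_t-\gamma t}$ a supermartingale. The maximal inequality gives $\Pr[Z_x\ge z]\le2^{-z}$. Hence $\mathbb E[Z_x]\le2$, and the walk fails to finish in $n$ steps with probability at most $2^{-n/2}$.

If a window misses $i$, then the last $r$ nodes on the current path are all bad. In that case $\Phi$ has fallen by $r$ from an earlier value. From any given time, the probability of such a fall is at most $(q/(1-q))^r\le n^{-c-7}$. A union bound over at most $n$ starting times finishes the proof. □

Let $\mathcal E$ be the event that the pivots satisfy Lemma 4.2 and every walk satisfies the last assertion of Lemma 4.3. Then $\Pr[\mathcal E]\ge1-n^{-c-4}$.

Let $\mathrm{leaf}(x)$ be the leaf at which the complete walk of $x$ finishes. Order the elements by their leaves, breaking ties by fixed names, and call this order $\prec$. On $\mathcal E$, the last window of $x$ contains both $\mathrm{leaf}(x)$ and $\mathrm{cell}(x)$, so they differ by less than $u$. Consequently,

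$$z\preceq x\quad\Longrightarrow\quad\mathrm{cell}(z)<\mathrm{cell}(x)+2u. \tag{4}$$

LEMMA 4.4. *Assume $\mathcal E$. Consider any sequence of calls to Algorithm 2, and define $B$ for these calls using distances in either the true order or $\prec$. Let $S$ be the set of elements involved in ties. Then $|S|\log n\le B/(1-2\gamma)$, and the calls use at most*

$$(1+O(\gamma))B+O\Big(nr+\sum_xZ_x\Big)$$

*questions.*

PROOF. Suppose that during a call the windows of $x$ and $y$ are within distance $4u$, with $x$ at depth $d$ and $y$ at depth at least $d$. Both windows lie in an interval of at most $2s2^{-\ell(d-r)}+8h+4u$ cells. By (4), extending this interval by $2u$ at each end covers every element between $x$ and $y$, in either order. Since $8h\le2u$,

$$\mathrm{gap}(x)\le4n2^{-\ell(d-r)}+20un/s. \tag{5}$$

For large $n$ we have $24un/s\le n^{2\gamma}/2$. In a tie, $d=h$, so (5) gives $\mathrm{gap}(x)\le24un/s$. Thus $\beta(x)\ge(1-2\gamma)\log n$ for every $x\in S$, which proves the first claim.

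Now suppose $x$ is advanced from depth $d$. If $\mathrm{gap}(x)\ge n^{2\gamma}$, then (5) gives $\ell d\le\beta(x)+\ell r+3$. Otherwise $\ell d\le\log n\le\beta(x)/(1-2\gamma)$. So the depth of $x$ never exceeds

$$d_x=\frac{\beta(x)}{\ell(1-2\gamma)}+r+2.$$

By Lemma 4.3, its walk takes at most $(d_x+Z_x)/(1-\gamma)$ steps. Each step asks at most $\ell+2=\ell(1+2\gamma)$ questions. Summing over $x$ proves the second claim. □

### 4.3 Answering Comparisons Online

PROOF OF THEOREM 1. Take $\ell=5$ and pass each comparison of $A$ to Algorithm 2. Keep a sorted list of the elements that have been involved in ties. On a tie, insert whichever of the two elements is missing, using Fact 1(a) with failure probability $n^{-c-5}$, and answer from the list.

With probability at least $1-2n^{-c-4}$, the event $\mathcal E$ holds and every insertion succeeds. All answers are then correct. The insertions cost $O(|S|\log n)$, so by Lemma 4.4 the total is $O(B+nr+\sum_xZ_x)$. By Lemmas 4.1 and 4.3, this contributes $O(T+n\rho(n))$ to the expectation. In the remaining cases we ask $O(n^2)$ questions, which contributes $o(1)$. □

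### 4.4 Achieving the Optimal Constant

To reduce the cost of ties, we do not resolve them while $A$ runs. We let $A$ see the slightly wrong order $\prec$. Afterwards we exchange elements so that every answer it received becomes true. This needs one more tool, proved in the appendix.

LEMMA 4.5. *Let $w=\lceil n^{2\gamma}\rceil$. Suppose that, in a list of $m\le n$ elements, any two elements at least $w$ positions apart are correctly ordered. The list can be sorted with failure probability at most $n^{-c}/2$ using $(\frac{1+c}D+O(\gamma))\,m\log n$ questions in expectation.*

> **Algorithm 3.** Answering a query solved by $A$.
>
> 1. Choose the pivots and an independent, uniformly random listing.
> 2. Run $A$, passing its comparisons to Algorithm 2. Answer each tie according to $\prec$. This is possible because both walks have finished.
> 3. List the set $S$ of tied elements according to $\prec$, and sort it by Lemma 4.5.
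> 4. Let $\sigma$ map the $j$-th element of $S$ under $\prec$ to the $j$-th element of the sorted list, and fix all other elements. Return the result of $A$ with each $x$ replaced by $\sigma(x)$.

PROOF OF THEOREM 2. Assume $\mathcal E$. We first check that Lemma 4.5 applies. If $x\prec y$ but $x>y$, then (4) puts every $z$ with $x\preceq z\preceq y$ less than $2u$ cells from $x$. There are at most $8un/s<w$ such elements.

*Correctness.* Suppose Step 3 succeeds, and let $x$ be the $j$-th element of $S$ under $\prec$. By (4), at least $j$ elements of $S$ have cell index below $\mathrm{cell}(x)+2u$. Hence so does the $j$-th smallest, $\sigma(x)$. With the symmetric argument, we get

$$|\mathrm{cell}(\sigma(x))-\mathrm{cell}(x)|<2u.$$

This also holds outside $S$.

Suppose $A$ was told that $x$ is smaller than $y$. If this was a tie, then $\sigma(x)<\sigma(y)$ by the definition of $\sigma$. Otherwise $\mathrm{cell}(y)-\mathrm{cell}(x)>4u$, and again $\sigma(x)<\sigma(y)$. So every answer in the execution is correct for the listing obtained by applying $\sigma$. Since $A$ solves the query, the returned result is acceptable.

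*Number of questions.* By (4), answers that are not ties also agree with $\prec$. Thus $A$ performs exactly its execution for the order $\prec$. This order depends only on the pivots and the complete walks. Conditioned on them, the listing is still uniform, so Lemma 4.1 applies with distances measured in $\prec$.

Count $B$ and $|S|$ as zero outside $\mathcal E$. There the conditional expected cost is $O(n^2\log n)$, which contributes $o(1)$. Lemmas 4.2–4.5 bound the expected number of questions by

$$(1+O(\gamma))\,\mathbb E[B]+\Big(\frac{1+c}D+O(\gamma)\Big)\mathbb E|S|\log n+O(n\rho(n)). \tag{6}$$

Now use $|S|\log n\le B/(1-2\gamma)$ and $\mathbb E[B]\le T+4n$, and choose $\gamma$ small enough. □

## 5. LOWER BOUNDS

Each term in Theorem 2 is forced by a familiar query.

THEOREM 3. *The following bounds hold for the expected number of questions of any randomized algorithm, on some input and some crowd obeying (1).*

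1. *Finding the top $\lfloor n/2\rfloor$ elements with probability at least $\frac34$ requires $\Omega(n+n\log n/\log f(n))$ questions.*
2. *If $p\le1/f(2)$, sorting with probability $1-o(1)$ requires $(1+\frac1D-o(1))\,n\log n$ questions. For every $f$, it requires $(1+\frac1{2D}-o(1))\,n\log n$ questions.*

Without errors, these queries have $T=O(n)$ [1] and $T=(1+o(1))n\log n$ respectively. So the coefficient $1+1/D$ is optimal for every unbounded $f$ with $p\le1/f(2)$. The additive term is optimal whenever $\log n/\log f(n)$ is bounded or eventually nondecreasing. This includes the logarithmic, linear and exponential functions considered in [3]. The following consequence needs no condition on $f$.

COROLLARY 1. *Every query solvable with $T$ exact comparisons can be answered with probability at least $\frac34$ using $O(T+n)$ value questions in expectation if and only if $f$ is polynomial.*

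**Proof of Part 1.** This is the selection bound of [6] with the dependence on the error probability made explicit. Fix the algorithm's coins, take a uniformly random order, and let (1) hold with equality. Under every order, each answer has probability at least $q_0=\min\{p,1/f(n)\}$. Put $t=\log(n/8)/\log(1/q_0)$.

Call a transcript *short* if it has at most $\max\{t,1\}\,n/8$ questions. In a short transcript, at most $n/4$ elements take part in more than $t$ questions. Call the others *light*. The output set and its complement each contain at least $n/5$ light elements.

Take an order for which the output is correct, and exchange the ranks of two light elements on opposite sides. Only questions involving these two elements are affected. So the likelihood of the transcript is multiplied by at least $q_0^{2t}=(8/n)^2$. The output is wrong for the new order. Moreover, the new order determines the exchanged pair, and hence the old order.

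Since $(n/5)^2(8/n)^2>1$, the output of a short transcript is more likely wrong than right. Averaging over the coins, a successful algorithm has a short transcript with probability at most $\frac12$. Its expected cost is therefore at least $\max\{t,1\}\,n/16$, and $\log(1/q_0)=O(\log f(n))$. □

**Proof of Part 2.** Put $\theta=1/\log n$. Let $L=\lceil\log n\rceil$ if $p\le1/f(2)$, and $L=1$ otherwise. Arrange the elements in a uniformly random sequence $v$. Cut it into groups of $L+1$ consecutive elements, with at most $L$ left over. Call a pair of neighbors within a group a *link*.

Independently in each group, with probability $\theta$, reverse one uniformly chosen link. The result is the true order. The crowd errs with probability $p$ on links and never elsewhere. Links have distance at most 2, and exactly 1 when $L=1$, so (1) holds. Let $\delta=o(1)$ be the algorithm's failure probability. We count two kinds of questions separately.

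*Questions on other pairs.* Whenever a pair is asked for the first time, record its true order and whether it is a link. The algorithm's run can be reproduced from this record and independent coins. By Fano's inequality, the record has entropy at least $(1-\delta)\log n!-1$ given the coins.

Give each of the two link symbols weight $\theta/2$, and each of the other two symbols weight $(1-\theta)/2$. For fixed coins the possible records are prefix-free, so their product weights sum to at most 1. If $N_0$ counts the distinct non-link pairs asked, the entropy is therefore at most

$$\mathbb E[N_0]\log\frac2{1-\theta}+n\log\frac2\theta .$$

Hence $\mathbb E[N_0]\ge(1-o(1))\,n\log n$.

*Questions on links.* Consider the posterior distribution of the order given $v$, the coins and the transcript. An output with posterior below $\frac12$ is more likely wrong than right. So with probability at least $1-2\delta$, the output is right and has posterior at least $\frac12$.

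Let $U$ be the set of links in groups with no reversal. For $e\in U$, let $\lambda_e$ be $\log\frac{1-p}p$ times the number of right answers minus wrong answers on $e$. Additionally reversing $e$ multiplies the posterior of the true order by $\frac{\theta}{L(1-\theta)}2^{-\lambda_e}$. When the true order has posterior at least $\frac12$, it follows that $\sum_{e\in U}2^{-\lambda_e}\le L/\theta$. The AM–GM inequality then gives

$$\Lambda:=\sum_{e\in U}\lambda_e\ \ge\ |U|\log\frac{\theta|U|}{L}.$$

By Markov's inequality, $|U|\ge(\frac L{L+1}-o(1))n$ with probability $1-o(1)$. So $\Lambda\ge(\frac L{L+1}-o(1))\,n\log n$ with probability $1-o(1)$.

Given the instance, $\Lambda$ is a stopped random walk with one step of mean $D$ for each question on $U$. The all-time minimum of this walk has expectation $-O(1)$, so $\mathbb E[\Lambda]\ge(\frac L{L+1}-o(1))\,n\log n$ as well. By Wald's identity, the expected number of questions on $U$, if finite, equals $\mathbb E[\Lambda]/D$. Adding the two counts proves both bounds. □

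The second count holds even if the algorithm knows $v$. With $L=1$, it shows that answering $n/2$ prescribed comparisons can cost $\Omega(n\log n)$ for every $f$. So the random listing in Theorem 1 cannot be dropped.

## 6. TOP-K AND GROUP-BY QUERIES

### 6.1 Top-k, Sorting and Quantiles

COROLLARY 2. *Fix $\eta,\kappa>0$. The following expected numbers of value questions suffice for success probability $1-o(1)$.*

1. *For top-k, with any $k$: $O(n\rho(n))$.*
2. *For sorting, if $f$ is unbounded: $(1+\frac1D+\eta)\,n\log n$.*
3. *For splitting the sorted order into $J$ equal parts, where $2\le J\le n^{1-\kappa}$: $(1+\eta)\,n\log J+O(n\rho(n))$.*

For $p=0.1$, any decay of the errors to zero thus lowers the sorting constant from about $2.28$ [8] to at most $1.40$. In Part 3, the coefficient of $n\log J$ is arbitrarily close to its value without errors.

PROOF. Parts 1 and 2 apply Theorem 2 to linear-time selection [1] and to merge sort.

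For Part 3, use the multiple selection algorithm of Kaligosi et al. [10]. It has $T\le(1+\gamma)n\log J+O(n)$ for every fixed $\gamma>0$. A correct execution connects each element, by a monotone chain of comparisons, to the nearest element of an adjacent part. So $\mathrm{gap}(x)\le n/J$ and $\beta(x)\ge\log J$ for every $x$.

Elements of $S$ have $\beta(x)\ge(1-2\gamma)\log n$. Therefore, on $\mathcal E$,

$$B\ge n\log J+(\kappa-2\gamma)|S|\log n.$$

For $\gamma\le\kappa/4$, Lemma 4.1 gives $\mathbb E|S|\log n\le(2\gamma/\kappa)\,n\log J+O(n)$. Substitute this into (6) and take $\gamma$ small. □

### 6.2 Clustering with Correlated Types and Values

Now suppose the elements have $J$ types, where $J$ is unknown, and must be grouped by type. As in [3], we know a number $\alpha$ such that fewer than $\alpha$ changes of type occur between any two elements of the same type in the sorted order. The case $\alpha=1$ is *full correlation*.

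For constant failure probability, [3] uses $O((n\log(\alpha J)+\alpha J)\log n)$ questions. Sorting first with Fact 1 would give $O((n+\alpha J)\log n)$. For polynomial $f$, our simulation removes the factor $\log n$.

THEOREM 4. *For every fixed $\delta\in(0,\frac14]$, the clusters can be found with probability at least $1-\delta$ using*

$$O\big((n+\alpha J)\log(2\alpha J)+n\rho(n)\big)$$

*type and value questions in expectation. For $\alpha=1$ and $2\le J\le n/2$, every algorithm needs $\Omega(n\log J+n\log n/\log f(n))$ questions in expectation.*

The algorithm splits at medians, as in [3], and delegates all comparisons to Theorem 1. It tests types only at levels $1,2,4,\dots$ of the recursion. The proof is in the appendix.

## 7. CONCLUSIONS

The savings that the variable error model offers for the maximum extend to every comparison query. Polynomial decay is exactly what is needed for constant overhead. For slower decay, our additional cost is a single additive term that does not depend on the query.

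Several questions remain. When $p>1/f(2)$, we have only placed the best coefficient of $T$ between $1+1/(2D)$ and $1+1/D$. We have not determined the best coefficient for online simulation. Our bounds are also asymptotic and sequential, and it would be useful to preserve the number of rounds of the simulated algorithm.

## APPENDIX

## A. OMITTED PROOFS

### A.1 Proof of Lemma 4.2

Let $k=\lceil n^{\gamma/2}\rceil$. Draw $sk=O(n^{1-\gamma/2})$ elements uniformly with replacement. Sort them by Fact 1(b) with failure probability $n^{-c-6}$, which takes $o(n)$ questions. Let $\pi_i$ be the $(ik)$-th smallest sample.

By Chernoff and union bounds, the following holds except with probability $2ne^{-\Omega(k)}$. Every interval of $\lceil n/(2s)\rceil$ ranks receives fewer than $k$ samples, and every interval of $\lfloor2n/s\rfloor$ ranks receives more than $k$.

The closed interval $[\pi_i,\pi_{i+1}]$ contains at least $k$ samples, so it has more than $\lceil n/(2s)\rceil$ elements. The corresponding open interval contains at most $k$ samples, so it has fewer than $\lfloor2n/s\rfloor$ elements. Both bounds on the cell size follow. □

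### A.2 Proof of Lemma 4.5

Cut the list into blocks of $w$ consecutive elements, the last possibly shorter. For each block, sort a copy of its union with the neighboring blocks, using Fact 1(b) with failure probability $w^{-2}$. This takes $O(m\log w)=O(\gamma)\,m\log n$ questions in total.

Estimate the rank, within the list, of each element of the block. The estimate is its position in the sorted union plus the number of elements preceding the union. By hypothesis, it is exact if that sort succeeds. It is always off by less than $3w$.

Reorder the list by these estimates. Every inverted pair includes a wrongly estimated element, and its ranks in the list differ by less than $6w$. So the number $V$ of inversions satisfies $\mathbb E[V]\le12m/w$.

Now run insertion sort with adjacent swaps, deciding each comparison by Fact 2 with $\varepsilon=n^{-1-c}/4$. Suppose it makes $N$ comparisons, of which $W$ are decided wrongly. A correct swap removes one inversion and a wrong swap adds one, so $N\le m+V+2W$. Since $\mathbb E[W]\le\varepsilon\,\mathbb E[N]$,

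$$\mathbb E[N]\le\frac{m+12m/w}{1-2\varepsilon}=(1+o(1))\,m.$$

The failure probability is at most $\mathbb E[W]\le2n\varepsilon=n^{-c}/2$. Each comparison costs $\frac{1+c}D\log n+O(1)$ questions in expectation. □

### A.3 Proof of Theorem 4

**Upper bound.** A *run* is a maximal interval of equal types in the sorted order. Each type has at most $\alpha$ runs, so there are $K\le\alpha J$ runs. Halving the range of ranks $d$ times gives the *level-$d$ intervals*.

*Splitting.* Initially the whole input is one open interval. In stages $d=1,2,4,\dots$, split each open interval into its level-$d$ subintervals by repeated median selection. Close all singletons. Shuffle each other subinterval, and test whether some element differs in type from the first. For this test use Fact 1(c) with failure probability $\delta4^{-d}/4$. Close the subinterval if no difference is found. The probability that any of these tests fails is at most $\delta/4$.

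After stage $d$, the expected number of open intervals is at most $K$. Indeed, at most $K-1$ contain a change of type, and fewer than one is left open by mistake in expectation. Their expected total size is thus at most $n\min\{1,2K2^{-d}\}$. The next stage uses $O(d)$ comparisons and type questions per open element. Summing over the stages gives $O(n\log(2K))$.

The distribution of a test's outcome depends only on the stage and the interval. All outcomes can therefore be drawn in advance, independently of the listing. Given them, the splitting is a comparison algorithm. Theorem 1, with $c=3$, runs it on a random listing with $O(n\log(2K)+n\rho(n))$ value questions in expectation.

*Finding the runs.* An interval left open by stage $d$ has at most $\min\{2^d,2n/2^d\}$ parts in the next stage. So the expected number of closed intervals is $O(\min\{n,K\sqrt n\})$. Choose a representative of each. Compare the types of consecutive representatives by Fact 2 with failure probability $n^{-4}$, and merge neighbors of equal type. This costs $O(\min\{n,K\sqrt n\}\log n)=O(n\log(2K))$.

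*Grouping the runs.* Suppose $K'$ runs have been found, and scan them in order. Each unassigned run starts a cluster. It is compared with the next $\alpha-1$ runs, and those of the same type join it. Decide each of these questions with failure probability $\delta/(2\alpha K')^2$.

If the simulation and the merging succeed, the representatives form a subsequence of the sorted order. They have at most $J$ types, inherit the bound $\alpha$, and satisfy $K'\le K$. The scan then decides at most $\alpha J$ questions unless it errs. It never decides more than $\alpha K'$, and it errs with probability at most $\delta/(4\alpha K')$. Its expected cost is therefore $O(\alpha J\log(2\alpha J))$.

The simulation or the merging fails with probability $O(n^{-3})$. The conditional expected cost is then $O(n^2\log n)$, which contributes $o(1)$. The total failure probability is below $\delta$ for large $n$.

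**Lower bound.** Put $J$ fixed elements in distinct clusters, and assign the others independently and uniformly. Choose values that make each cluster contiguous. The $J^{n-J}$ partitions are equally likely and every answer is one bit, so Fano's inequality gives $\Omega(n\log J)$.

For the other term, first let $J=2$, with the two halves of the order as clusters. Let type questions err with probability exactly $p$. The proof of Theorem 3, Part 1, applies unchanged, because exchanging two elements still affects only the questions that involve them. For larger $J$, apply this to $n-J+2$ elements and add $J-2$ known smaller elements, each with a type of its own. □
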